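# Topology Discovery of High-Girth Graphs: A Tight Lower Bound on the Number of Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

Anandkumar, Hassidim and Kelner discover sparse random graphs from end-to-end distances among a few uniformly selected participants, using the fact that these graphs are locally tree-like. We determine how few participants this property permits in the worst case.

Fix $d\ge3$, put $q=d-1$, and consider connected $n$-node graphs with unit link lengths, minimum degree at least $d$ and girth at least $g$, where $g\le\log_q n-11\log_q\log n$. We show that
$$\Theta\big(n\min\{1,\;q^{-g/4}\log n\}\big)$$
random participants are necessary and sufficient for exact recovery of every such graph. At the top of this range of girths, the threshold is $n^{3/4}$ up to logarithmic factors. The upper bound is achieved in polynomial time from shortest-path lengths alone. The lower bound holds even if each pair reports its $s$ shortest path lengths, for any fixed $s$.

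For girth $\gamma\log_q n$ with $0<\gamma<1$, and two paths per pair, the exponent $1-\gamma/4$ is also necessary for $d$-regular graphs, even to decide bipartiteness. Finally, when $q$ is a prime congruent to 1 modulo 4, we give graphs of girth at least $\log_q n$ on which $n^{5/8-\epsilon}$ participants leave a linear edit distance.

## 1 Introduction

In network tomography, a few participating nodes measure delays to one another, and the goal is to infer a network whose remaining nodes are hidden. Participation is costly, so it is important to know how many participants are needed.

Anandkumar, Hassidim and Kelner [1] studied this question for the random graph $G(n,c/n)$. For homogeneous links and large $c$, their first algorithm obtains a sub-linear edit distance from about $n^{5/6}$ participants. Their second algorithm also measures second shortest paths, and its guarantee is exact recovery from about $n^{11/12}$ participants. Their lower bound, obtained by counting, is about $\sqrt n$.

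The analysis in [1] rests on the growth of neighborhoods and the scarcity of short cycles. Its authors point out that the algorithms therefore apply to other locally tree-like graphs, including regular graphs, and they ask how performance depends on the graph model.

This suggests three questions. How far can the exponents $5/6$ and $11/12$ be lowered using only the locally tree-like property? Can one reach the counting bound $1/2$ in this way? Do second shortest paths change the answer?

We answer these questions for graphs with no short cycles at all. The benchmark is girth close to $\log_{d-1}n$, which is the length of the shortest cycle through a typical node of a random $d$-regular graph.

### 1.1 Summary of Contributions

Throughout, $d\ge3$ is fixed and $q=d-1$. Graphs are connected, with minimum degree at least $d$ and girth at least $g$. Links have unit length unless stated otherwise.

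First, we prove that exact recovery needs $\Omega(n\min\{1,q^{-g/4}\log n\})$ participants when $g\le\log_q n-11\log_q\log n$ (Theorem 2). The examples have bounded degree, and they defeat any fixed number of shortest paths per pair. Thus no exact-recovery guarantee based only on bounded degrees, minimum degree and girth in this range can have an exponent below $3/4$.

Second, we match this bound up to a constant factor (Theorem 1). There is an obstacle to doing so with quartet tests. If hidden nodes are at distance about $r$ from the participants, then three participants at mutual distance $2r$ may surround a hidden node, or they may lie on a cycle of length $6r$. Excluding the second possibility through the girth leads to $nq^{-g/6}$ participants, which is $n^{5/6}$ at the benchmark. Our algorithm works at girth $4r+O(1)$.

Third, we show that irregular degrees do not cause the lower bound. At girth $\gamma\log_q n$, $0<\gamma<1$, we construct two $d$-regular graphs, exactly one of them bipartite, which $n^{1-\gamma/4-\epsilon}$ participants cannot distinguish using shortest and second shortest paths (Theorem 3).

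Fourth, we give a lower bound for approximate recovery in terms of the size of regular graphs of given girth (Theorem 4). With Ramanujan graphs, it gives the exponent $5/8$ at the benchmark when $q\equiv1\pmod 4$ is prime.

These are worst-case results. They do not determine the threshold for $G(n,c/n)$ itself, and the bound for approximate recovery is not shown to be tight.

### 1.2 Related Work

The closest work is [1]. Its counting bound concerns random graphs, and its non-identifiable example is one small pair of graphs. Anandkumar and Valluvan [2] learn latent graphical models on graphs whose girth is large compared with the distance from hidden to observed nodes. They use local tree reconstruction, and their lower bound concerns the number of samples. We know of no earlier matching bounds on the number of participants in terms of girth.

Adamaszek and Adamaszek [3] find high-girth roots of graph powers, in a setting where all nodes are observed. Describing a node by its distances to landmarks is standard [4], and Mathieu and Zhou [5] use random landmarks to reconstruct random regular graphs. There, distances from landmarks to arbitrary nodes can be queried. Here they must be inferred. The step of our algorithm that splits a local tree into branches is the classical three-point calculation of phylogenetics; see [6].

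Our constructions borrow the edge-switching argument of Erdős and Sachs [7]. Joining trees at their leaves and then correcting the degrees was used by Ganguly and Srivastava [8], and by Alon, Ganguly and Srivastava [9], to obtain high-girth graphs with localized eigenvectors. We need a different property: every pair of leaves on opposite sides of one edge must have a shorter route avoiding that edge. Theorem 4 adapts the covering argument of [1] to graph lifts.

## 2 System Model

**Notation.** Logarithms without a base are natural. Implicit constants may depend on the parameters declared fixed. We write $\mathrm{hop}(a,b)$ for hop distance and $\Gamma_r(v)$ for the set of nodes exactly $r$ hops from $v$. A walk is *non-backtracking* if it never immediately reverses a step.

### 2.1 Graph Model

Let $\mathcal G(n,d,g)$ be the class of connected simple graphs on $n$ nodes with minimum degree at least $d$ and no cycle shorter than $g$. Since $d\ge3$, each such graph is its own minimal representation in the sense of [1].

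### 2.2 Participation Model

The set $V$ of participants is a uniformly random set of $k$ nodes, chosen after the graph is fixed. All other nodes are hidden.

### 2.3 Delay and Routing Model

Each link has a length in $[1,\kappa]$, which in [1] is its delay variance. For each pair $a,b$ of nodes, fix a path with the fewest hops. We call it their *route* and denote its length by $l(a,b)$.

In **Scenario 1**, the estimator receives $l(a,b)$ for all $a,b\in V$. In **Scenario $s$**, it receives the lengths of the $s$ simple paths with the fewest hops for each such pair, or of all simple paths if there are fewer. Scenarios 1 and 2 are those of [1].

Our lower bounds use unit lengths. They also apply to any number of independent delay samples with identically distributed link delays, since such samples can be simulated from the path lengths.

### 2.4 Performance Measures

*Exact recovery* means returning the graph up to relabeling its hidden nodes. The edit distance $\Delta(F,G)$ is the least number of edge insertions and deletions making $F$ isomorphic to $G$, with isolated nodes added or removed freely. Here we also allow participants to be relabeled. Lower bounds on $\Delta$ therefore apply to the edit distance of [1].

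## 3 Preliminaries

Put $h=\lfloor g/2\rfloor-1$. Since $2h+1<g$, every ball of hop radius $h$ induces a tree, and every path with at most $h$ hops is the route between its ends.

**Definition 1 (Witness).** Let $1\le r\le h$. A node $b\in\Gamma_r(v)$ is a *witness* for the ordered pair $(v,z)$ if
$$l(z,b)\ge\min\{\,l(z,v)+l(v,b),\;h-2\,\}.\tag{1}$$

Thus a witness offers $z$ no short way to bypass $v$. The girth alone forces witnesses to be plentiful.

**Lemma 1 (Number of Witnesses).** In every $G\in\mathcal G(n,d,g)$, every ordered pair of nodes has at least $q^r/3$ witnesses.

The proof is in Appendix A.

## 4 Proposed Algorithm

Set
$$r=\Big\lfloor\frac{h-3}{2\kappa}\Big\rfloor-1,\qquad R=\kappa(r+1),\qquad\text{so that}\qquad 2R\le h-3.\tag{2}$$

The *profile* of a node $v$ is the function $p_v$ on $V$ with $p_v(b)=l(v,b)$ if this is at most $R$, and $p_v(b)=\infty$ otherwise. Profiles of participants can be read from the input. The following procedure turns the profile of a node into the profiles of its neighbors.

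**Procedure $\mathsf{Neighbors}(p_v)$.**

1. Let $A=\{b\in V:p_v(b)<\infty\}$. For $a,b\in A$ with nonzero profile values, put
$$\omega(a,b)=\tfrac12\big(p_v(a)+p_v(b)-l(a,b)\big).$$
Partition these participants by the relation $\omega>0$.
2. For each class $A_w$, declare a neighbor $w$ joined to $v$ by a link of length $l(v,w)=\min_{a,b\in A_w}\omega(a,b)$.
3. For $b\in A$, set $l(w,b)=p_v(b)-l(v,w)$ if $b\in A_w$, and $l(w,b)=p_v(b)+l(v,w)$ otherwise.
4. For every $z\in V$, compute
$$\psi(z)=\max\{\,l(z,b)-l(w,b):b\in A,\ l(w,b)\le R\,\}.$$
Set $p_w(z)=\psi(z)$ if $\psi(z)\le R$, and $p_w(z)=\infty$ otherwise.

**Algorithm $\mathsf{ProfileSearch}$.** Start from the profile of any participant. Run breadth-first search using $\mathsf{Neighbors}$, identifying nodes whose profiles are equal. Label a node $b$ if its profile vanishes at $b$.

## 5 Analysis Under Exact Distances

**Theorem 1 (Exact Recovery).** Let $G\in\mathcal G(n,d,g)$ have link lengths in $[1,\kappa]$, with $g$ and $\kappa$ known. In Scenario 1, if
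$$k\ge 8q^6\,n\,q^{-g/(4\kappa)}\log n,$$
then $\mathsf{ProfileSearch}$ recovers $G$ and all its link lengths with probability at least $1-1/n$, using $O(|E(G)|k^2)$ arithmetic operations.

**Remarks:**

*(i)* The theorem needs no upper bound on the degrees or the girth, and no expansion.

*(ii)* For unit lengths and girth $(1-o(1))\log_q n$, it gives exact recovery from $n^{3/4+o(1)}$ participants, without second shortest paths.

**Proof Ideas:** Steps 1–3 take place inside a tree. They find a neighbor's profile, but only out to a smaller radius. Step 4 restores the full radius, provided that each pair of nodes has a participating witness. There are only $n^2$ pairs, so Lemma 1 and a union bound suffice. See Appendix B.

## 6 Converse Results & Discussion

### 6.1 Number of Participants

**Theorem 2 (Lower Bound).** Fix $d\ge3$ and $s\ge1$. There is $c_0>0$ such that the following holds as $n\to\infty$. Suppose that
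$$3\le g\le\log_q n-11\log_q\log n,\qquad k\le c_0\,n\min\{1,q^{-g/4}\log n\}.$$
For every estimator $\widehat G$ in Scenario $s$, possibly randomized, there is $G\in\mathcal G(n,d,g)$ with unit lengths and maximum degree at most $sq^2+1$ such that
$$\mathbb P\big[\Delta(\widehat G,G)>n^{1/11}\big]=1-o(1).$$

With unit lengths, recovery is trivial when all nodes participate. Theorems 1 and 2 therefore give the following.

**Corollary 1 (Threshold).** Fix $d\ge3$ and $s\ge1$, and let $g$ be as in Theorem 2. The least $k$ for which some estimator in Scenario $s$ exactly recovers every unit-length graph in $\mathcal G(n,d,g)$ with probability at least $1/2$ is
$$\Theta\big(n\min\{1,q^{-g/4}\log n\}\big).$$

**Remarks:**

*(i)* For $g=\lfloor\gamma\log_q n\rfloor$ with fixed $0<\gamma<1$, the threshold is $\Theta(n^{1-\gamma/4}\log n)$.

*(ii)* On this class, second shortest paths change the threshold by at most a constant factor.

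**Proof Ideas:** We surround an edge by a tree of depth about $g/4$ and give every pair of opposite leaves a shorter route outside the tree. The edge is then invisible unless the tree contains a participant. To keep the girth large, routes belonging to nearby leaves must separate early at their other end. We arrange this by reversing the digits of leaf addresses. Planting many copies supplies the factor $\log n$. See Appendix C.

### 6.2 Non-Identifiability of Regular Topologies

**Theorem 3 (Regular Graphs).** Fix $d\ge3$, $0<\gamma<1$ and $\epsilon>0$. For all large $n$ divisible by 4, there are two connected $d$-regular graphs on the same $n$ nodes, with unit lengths and girth at least $\gamma\log_q n$, such that:

1. exactly one of them is bipartite;
2. if $k\le n^{1-\gamma/4-\epsilon}$, then with probability $1-o(1)$ they give identical data in Scenario $s$ for every $s\le d-1$.

**Remarks:** The theorem covers both scenarios of [1] in every degree. By Theorem 1, its exponent is optimal.

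**Proof Ideas:** Theorem 2 creates its shorter routes with nodes of degree above $d$. Here we route through a partly subdivided regular graph whose balls grow at a rate just above $\sqrt q$. Growth above $\sqrt q$ makes the routes short enough, and growth close to $\sqrt q$ keeps short cycles rare. The two graphs are double covers that differ only over the invisible edge. See Appendix D.

### 6.3 Linear Edit Distance

**Theorem 4 (Approximate Recovery).** Fix $d\ge3$, $s\ge1$ and $0<\epsilon<1$. Suppose there is a connected $d$-regular graph of girth at least $g$ on $n_0$ nodes, where $n_0$ divides $n$ and $n_0\le n^{1-\epsilon}$. Let $k\le n^{1-\epsilon}/\sqrt{n_0}$. For every estimator in Scenario $s$, there is $G\in\mathcal G(n,d,g)$ with unit lengths and maximum degree at most $d+2$ such that, as $n\to\infty$,
$$\mathbb P\big[\Delta(\widehat G,G)>\epsilon n/5\big]=1-o(1).$$

**Remarks:**

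*(i)* For each prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [10] construct infinitely many connected $(q+1)$-regular graphs of girth at least $\frac43\log_q n_0-O(1)$. Hence, for infinitely many $n$, girth $\log_q n$ and $n^{5/8-\epsilon}$ participants still force a linear edit distance. A recent construction with $8/5$ in place of $4/3$ is quoted in [11, Lemma 5]. For the degrees it covers, the exponent becomes $11/16$.

*(ii)* If graphs with $n_0=q^{(1/2+o(1))g}$ exist, the exponent becomes $3/4$. Thus a sub-linear edit-distance guarantee at girth $\log_q n$ with any exponent below $3/4$ would improve the Moore bound $n_0=\Omega(q^{g/2})$ by an exponential factor.

**Proof Ideas:** We join many random lifts of the given graph by bridges. Measurements between different lifts factor through the bridges, so the data take too few values to identify the graph. See Appendix E.

## 7 Conclusion

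For unit lengths and girth up to nearly $\log_q n$, we determined the worst-case number of random participants needed for exact recovery, up to a constant factor. At the top of this range the exponent is $3/4$, and a fixed number of additional paths does not lower it. Two questions remain. The first is the correct exponent for sub-linear edit distance. The second is whether the dependence on $\kappa$ in Theorem 1 is necessary.

## Appendix A: Properties of High-Girth Graphs

**Proof of Lemma 1.** Run a uniform non-backtracking random walk $v=v_0,\dots,v_r$, and put $\phi_i=\mathrm{hop}(z,v_i)$.

A node at hop distance between 1 and $h$ from $z$ has exactly one neighbor closer to $z$, and none at the same distance. Call a step to this closer neighbor a *descent*. Given the past, a step is a descent with probability at most $1/q$. For the first step the bound is $1/d\le1/3$. Once the walk moves away from $z$, it keeps doing so for as long as it stays in the ball of radius $h$.

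Suppose that $\phi_r\le h-3$ and $\phi_r\ne\phi_0+r$. There are two cases.

- If every $\phi_i$ is below $h$, the first step was a descent.
- Otherwise, let $i$ be the last time with $\phi_i\ge h$, so that $\phi_i=h$. The rest of the walk consists of $j$ descents followed by $a\ge0$ steps away from $z$, where $j\ge a+3$. In particular, the $a+3$ steps ending at time $r-a$ are descents.

The total probability of these cases is at most
$$\frac13+\sum_{a\ge0}q^{-a-3}\le\frac13+\frac14<\frac23.$$

If $\phi_r\ge h-2$, then (1) holds for $b=v_r$, since lengths are at least 1. If $\phi_r=\phi_0+r\le h-3$, the route from $z$ to $v_r$ passes through $v$, and (1) again holds. So $v_r$ is a witness with probability at least $1/3$. Distinct walks have distinct endpoints, and each walk has probability at most $q^{-r}$. ∎

**Definition 2 (Shielded Edge).** Let $T$ be a subtree of $G$ containing an edge $uv$. Let its *interior* $I$ be its set of non-leaves. Suppose that $u,v\in I$ and that every edge of $G$ meeting $I$ belongs to $T$. The edge $uv$ is *$s$-shielded* if any two leaves of $T$ on opposite sides of $uv$ are joined in $G$ by $s$ edge-disjoint paths, each shorter than their path in $T$.

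**Lemma 2 (Shielding).** With unit lengths, deleting any set of $s$-shielded edges whose interiors contain no participant leaves the data of Scenario $s$ unchanged.

*Proof.* Let $P$ be a simple path between participants $a,b$ that uses such an edge. It consists of a path $P_1$ from $a$ to a leaf $x$, the path in $T$ from $x$ to an opposite leaf $y$, and a path $P_2$ from $y$ to $b$.

Each of the $s$ shorter $x$–$y$ paths contains a subpath from $P_1$ to $P_2$ with no inner node on either. Following $P_1$, this subpath and then $P_2$ gives a simple $a$–$b$ path shorter than $P$. The resulting $s$ paths are distinct, because their edge sets outside $P_1\cup P_2$ are nonempty and disjoint. Hence the $s$ shortest paths between participants avoid all the deleted edges. ∎

**Lemma 3 (Gluing).** Let a tree $T$ and graphs $B_1,\dots,B_t$ be pairwise edge-disjoint and meet only at leaves of $T$. Suppose each $T\cup B_i$ has girth at least $g$, and every path in $B_i$ between distinct leaves of $T$ has length at least $g/2$. Then their union has girth at least $g$.

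*Proof.* A cycle that uses edges of two different graphs $B_i$ contains a path between distinct leaves in each of them. Every other cycle lies in some $T\cup B_i$. ∎

The next lemma is the argument of Erdős and Sachs [7], with a subgraph held fixed. Let $F$ have girth at least $g$, and let $W$ be its set of nodes of degree below $d$. An *extension* of $F$ adds edges inside $W$, keeping degrees in $W$ at most $d$ and the girth at least $g$. Its *deficiency* is $\sum_{w\in W}(d-\deg w)$.

**Lemma 4 (Completion).** Suppose that in every extension, every ball of radius $g$ centered in $W$ has fewer than $|W|/2$ nodes. Then some extension has deficiency at most 1. In particular, if $F$ has an even number of nodes, maximum degree at most $d$ and $|W|\ge6q^g$, it has a $d$-regular extension.

*Proof.* Take an extension $G$ with the most edges, and suppose its deficiency is at least 2. Choose deficient nodes $a,b$, allowing $a=b$ if that node lacks two edges. Some $x\in W$ is at distance more than $g$ from both.

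If $x$ is deficient, we can add $ax$, a contradiction. Otherwise $x$ lies on an added edge $xy$. Replace it by $ax$ and $by$. A new cycle contains either a path of $G$ from $\{a,b\}$ to $\{x,y\}$, which has length at least $g$, or an $x$–$y$ path of $G-xy$, which has length at least $g-1$. So we again have a larger extension, a contradiction.

For the last assertion, balls of radius $g$ have fewer than $3q^g$ nodes, and the deficiency is even. ∎

## Appendix B: Proof of Theorem 1

By (2), $r>g/(4\kappa)-5$. Thus $k\ge8nq^{1-r}\log n$, and $k\le n$ forces $r\ge2$. Consider two events.

- $\mathcal E_1$: every ordered pair of nodes has a witness in $V$.
- $\mathcal E_2$: for every directed edge $vw$, some participant in $\Gamma_r(v)$ has a route from $v$ beginning with $vw$.

By Lemma 1 and the minimum degree, these events ask $V$ to meet at most $2n^2$ fixed sets, each of size at least $q^{r-1}/2$. The probability that either fails is at most
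$$2n^2\exp\big(-kq^{r-1}/(2n)\big)\le 2n^{-2}\le1/n.$$
Assume both hold. We check $\mathsf{Neighbors}$ on a correct profile $p_v$.

*Steps 1–3.* The routes from $v$ to $A$ have at most $R$ hops, so they form a tree. Paths in this tree have at most $2R\le h$ hops and are themselves routes. Hence $\omega(a,b)$ is the length of the common initial part of the routes from $v$ to $a$ and $b$.

By $\mathcal E_2$, the classes correspond exactly to the neighbors $w$ of $v$. Applying $\mathcal E_2$ to two edges at $w$ other than $wv$ gives two participants, each $r+1$ hops from $v$, whose routes separate at $w$. Both lie in $A$. So Step 2 finds $l(v,w)$, and Step 3 is correct.

*Step 4.* Let $b\in V$ be a witness for $(w,z)$. It is at most $r+1$ hops from each of $v$ and $w$, so it appears in the maximum. By (1),
$$\psi(z)\ge\min\{l(z,w),\,h-2-R\},\qquad\text{where } h-2-R>R.$$
In particular, $l(z,w)>R$ implies $\psi(z)>R$.

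Now suppose $l(z,w)\le R$, and let $b$ be any participant in the maximum. The routes from $w$ to $z$ and to $b$ together contain a $z$–$b$ path with at most $2R\le h$ hops. This path is their route, so $l(z,b)\le l(z,w)+l(w,b)$. Hence $\psi(z)=l(z,w)$, and Step 4 returns $p_w$.

*Identification.* If $v\ne z$, a participating witness $b$ for $(v,z)$ satisfies $l(v,b)\le R$ and $l(z,b)>l(v,b)$. Thus distinct nodes have distinct profiles.

The algorithm therefore performs a breadth-first search of the connected graph $G$. Each directed edge costs $O(k^2)$ operations, including a lookup in a sorted dictionary of profiles. ∎

## Appendix C: Proof of Theorem 2

Put
$$m=\lceil g/8\rceil+1,\qquad r=2m-1,\qquad L=2m-2.$$
Then $4L\ge g$ and $r\le g/4+3$.

**The gadget.** Let $T$ consist of a *central edge* $uv$ and trees of depth $r$ rooted at $u$ and $v$. Each root has $d$ children, and every other non-leaf has $q$ children. Let $X$ and $Y$ be the leaves below $u$ and $v$.

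For a leaf $z$, let $z_i$ specify which child of its ancestor at height $i$ leads to $z$. Define
$$\pi(z)=\big((z_1,z_2),(z_3,z_4),\dots,(z_{2m-3},z_{2m-2}),\,z_{2m-1}\big).$$
Since $d\le q^2$, we may regard $\pi(z)$ as the address, read from the root, of a leaf of the complete $q^2$-ary tree of depth $m$. Suppose distinct leaves $z,z'$ on the same side are at distance $2i$ in $T$. Then $z_i\ne z_i'$, so their addresses differ in position $\lceil i/2\rceil$. In the $q^2$-ary tree, therefore,
$$\mathrm{hop}(\pi(z),\pi(z'))\ge2(m-i).\tag{3}$$

Build a graph $B$ as follows. At every $z\in X\cup Y$, root a complete $q^2$-ary tree $U_z$ of depth $m$. For every $(x,y)\in X\times Y$, join leaf $\pi(y)$ of $U_x$ to leaf $\pi(x)$ of $U_y$ by a new path of length $L$, called a *wire*.

The gadget consists of $T$ and $s$ copies of $B$ that share only $X\cup Y$. Each copy joins every $x$ to every $y$ by a path of length $2m+L=2r$. Their path in $T$ has length $2r+1$, so $uv$ is $s$-shielded.

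**Girth.** Every path in $B$ between distinct leaves of $T$ has length at least $2m+L\ge g/2$. By Lemma 3, it suffices to examine a cycle in $T\cup B$.

If the cycle uses $uv$, its length is at least $(2r+1)+2r\ge g$. Otherwise it crosses between the two sides only along wires, so it uses a positive even number of them. Four wires already have total length at least $g$.

Suppose it uses exactly two wires, belonging to $(x,y)$ and $(x',y')$. By symmetry, assume that $x\ne x'$ and that they are at distance $2i$ in $T$. The part of the cycle on the side of $u$ has length $2m+2i$. The part on the side of $v$ has length at least $2m$ if $y\ne y'$, and at least $2(m-i)$ by (3) if $y=y'$. The total is at least $2L+4m\ge g$.

**Completion.** Call the union of $T$ and all copies of the trees $U_z$ the *core*. It is a tree. The nodes of degree below $d$ are the leaves of the core and the inner nodes of wires. Attach pendant trees to them, with all new leaves at depth $m$, so that these nodes and all new non-leaves have degree $d$. The enlarged gadget has
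$$O(gq^{2r+m})=O(gq^{5g/8})=O(n^{5/8}\log n)$$
nodes.

Take $M=\lfloor n^{1/4}\rfloor$ disjoint enlarged gadgets, and place the remaining $n-o(n)$ nodes on a path. Join one pendant leaf of each gadget to its own node of the path. The resulting graph $F$ is connected, has girth at least $g$, and has $|W|=n-o(n)$.

To apply Lemma 4, we count non-backtracking walks of length $t\le g$ from a node of $W$ in any extension. Between two maximal runs of core edges, a walk must either cross a whole wire, or descend one pendant tree and climb one. Either takes at least $L$ steps. So there are at most five runs, and their starting and ending times can be chosen in $O(g^{10})$ ways.

A run of $\tau$ steps starts at a leaf of a core. It moves upward, possibly crosses the central edge, and then makes $j\le\tau/2$ downward steps. Given its start, the number of such runs is at most
$$\sum_{j\le\tau/2}sq^{2j}\le2sq^\tau.$$
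Every other step has at most $q$ choices, except that the first has at most $d$. Summing over $t$, balls of radius $g$ centered in $W$ have $O(g^{10}q^g)=O(n/\log n)$ nodes.

Lemma 4 now gives an extension of deficiency at most 1. If a deficient node remains, join it to a node of $W$ at distance more than $g$. The result lies in $\mathcal G(n,d,g)$ and has maximum degree at most $sq^2+1$. It stays in this class after any set of central edges is deleted, and the remaining central edges stay $s$-shielded.

**Indistinguishability.** The interiors of the $M$ copies of $T$ are disjoint and have a common size $a=O(q^{g/4})$. For sufficiently small $c_0$, the probability that $V$ misses a given interior is
$$\prod_{i=0}^{a-1}\Big(1-\frac{k}{n-i}\Big)\ge e^{-4ka/n}\ge n^{-1/20}.$$
The same product formula shows that these events are pairwise negatively correlated. By Chebyshev's inequality, the number $Z$ of missed interiors is at least $n^{1/5}/4$ with probability $1-o(1)$.

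Obtain $G$ by keeping each central edge independently with probability $1/2$. Condition on $V$, on the estimator's randomness, and on the choices in gadgets whose interiors meet $V$. By Lemma 2, the output $\widehat G$ is now fixed, whereas $|E(G)|$ is a constant plus a $\mathrm{Bin}(Z,1/2)$ variable.

Each value of this variable has probability $O(Z^{-1/2})$, and $\Delta$ is at least the difference in edge counts. Consequently,
$$\mathbb P\big[\Delta(\widehat G,G)\le n^{1/11}\big]\le O(n^{1/11-1/10})+o(1)=o(1).$$
By averaging, some fixed choice of $G$ satisfies the same bound. ∎

## Appendix D: Proof of Theorem 3

Fix an integer $J\ge10$, and put
$$\eta=1/J,\qquad\lambda=q^{(1+\eta)/2},\qquad\theta=q^{-3J}/(30J).$$

### D.1 A graph with growth just above $\sqrt q$

Let $H_0$ be $d$-regular with girth at least $g_0$, where $g_0$ is large. Choose a maximal set $S$ of edges at pairwise distance at least $J$. Form $H$ by subdividing each edge outside $S$ once. Call the new nodes *ports*.

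**Lemma 5 (Growth).** There are constants $C$ and $m_0$, depending only on $d$ and $J$, such that:

1. $H$ has girth at least $(2-\eta)g_0-1$;
2. for every $t\ge0$, at most $C\lambda^t$ ports are within distance $t$ of any port;
3. for $m_0\le m\le g_0/4$, at least $q^{(1/2+\theta)m}$ other ports are within distance $m$ of any port.

*Proof.* A path or cycle of $H_0$ with $e$ edges contains at most $\eta e+1$ edges of $S$. This proves the first claim. It also shows that a path of length at most $t$ between ports contains at most $t/(2-\eta)\le(1+\eta)t/2$ whole edges of $H_0$, which proves the second.

For the third, move from the given port to a neighboring node and continue by a non-backtracking random walk in $H_0$. By maximality, every node is within distance $J$ of an endpoint of an edge of $S$. Apply this to a node $J+1$ steps ahead of the walk. Since the neighborhood is a tree, some continuation of at most $2J+2$ steps crosses an edge of $S$.

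Thus each block of $3J$ steps meets $S$ with conditional probability at least $q^{-3J}$. By comparison with a binomial variable, for large $t$ at least half of the $q^t$ walks of $t$ steps contain at least $5\theta t$ edges of $S$.

Take $t=\lceil(1/2+\theta)m\rceil+1$. Since $S$ is a matching, each such walk extends forward by one step to a port. Its total length in $H$ is at most $2+(2-5\theta)t\le m$, for large $m$. By the girth, the end ports are distinct and differ from the starting port. ∎

### D.2 A shielded edge with maximum degree $d$

Let $T$ now consist of an edge $uv$ and complete $q$-ary trees of depth $r$ rooted at $u$ and $v$, with leaf sets $X$ and $Y$.

**Lemma 6 (Regular Gadget).** For all large $r$, there is a connected graph containing $T$, with maximum degree $d$, with $O(q^{2r})$ nodes and with girth at least $(4-12\eta)r$, that has the following property. For every $x\in X$, $y\in Y$ and each parity, there are $q$ edge-disjoint $x$–$y$ paths of that parity which have length at most $2r$ and avoid the edges of $T$.

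*Proof.* In this proof, put
$$g=(4-12\eta)r,\quad m=2\lceil\eta r\rceil,\quad L=\lfloor\theta\eta r/2\rfloor,\quad\rho=r-m/2-3L.$$
For large $r$, we have $\rho\ge(1-2\eta)r$. Extend both halves of $T$ to depth $r+\rho$. The resulting tree $T^+$ has $\Lambda=2q^{r+\rho}$ leaves.

Lemma 4, applied to the empty graph, gives a $d$-regular graph $H_0$ on $100\Lambda$ nodes with girth at least $r+\rho$. Form $H$ as above. Its girth is at least $g$, and its number $N$ of ports satisfies $100\Lambda\le N\le50d\Lambda$.

For each leaf $e$ of $T^+$, choose an independent uniform port $\xi_e$, and join $e$ to $\xi_e$ by a wire of length $L$. Call a wire *bad* if it shares its port with another wire or lies on a cycle shorter than $g$. Delete all bad wires, and let $B$ be the remaining graph without the interior of $T$.

Then $T\cup B$ has maximum degree $d$ and girth at least $g$. Paths in $B$ between distinct leaves of $T$ have length at least $2\rho\ge g/2$.

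*Step 1: there are many connections.* Fix $x\in X$ and $y\in Y$. A pair $(e,f)$ of leaves of $T^+$, below $x$ and $y$ respectively, is a *connection* if $\xi_e$ and $\xi_f$ are distinct and within distance $m$ in $H$. By Lemma 5, the number $Z$ of connections has mean
$$\mu\ge q^{2\rho+(1/2+\theta)m}/N=\Omega(q^{\theta m-3L})\to\infty.$$
Pairs with no common leaf are independent. Given one connection, a pair sharing exactly one of its leaves is a connection with probability at most $C\lambda^m/N$. Hence
$$\operatorname{Var}Z\le\mu\big(1+2q^\rho C\lambda^m/N\big)\le2\mu,$$
and $Z>\mu/2$ with probability $1-o(1)$.

*Step 2: few connections have a bad wire.* Fix $(e,f)$ as above, and condition on any distinct values of $\xi_e$ and $\xi_f$. Another wire uses one of these ports with probability at most $2\Lambda/N\le1/50$.

Consider a cycle shorter than $g$ through the wire of $e$. It alternates between paths in $T^+$ and possibly trivial paths in $H$, joined by $2j$ distinct wires. Since $2jL<g$, we have $j=O(1)$. List the leaves of these wires in cyclic order as
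$$e_1=e,\ e_1',\ e_2,\ e_2',\ \dots,\ e_j,\ e_j'.$$
Here $e_i$ and $e_i'$ are at distance $a_i$ in $T^+$. The ports of $e_i'$ and $e_{i+1}$ are within distance $b_i$ in $H$, where $e_{j+1}=e$. Moreover, $\sum_i(a_i+b_i)<g$.

Fix $j$ and the numbers $a_i,b_i$. At most $q^{a/2}\le\lambda^a$ leaves are at distance $a$ from a given leaf. The pairs $\{e_i',e_{i+1}\}$ are disjoint. Each of them other than $\{e,f\}$ includes an unconditioned port, so it meets its constraint with probability at most $C\lambda^{b_i}/N$, independently of the others.

- If $e_j'\ne f$, there are at most $\Lambda^{j-1}\lambda^{\sum a_i}$ lists. Each meets its constraints with probability $O(\lambda^{\sum b_i}N^{-j})$.
- If $e_j'=f$, then $j\ge2$, because $e$ and $f$ are at distance $2(r+\rho)+1\ge g$ in $T^+$. Locating $e_j$ from $f$ leaves at most $\Lambda^{j-2}\lambda^{\sum a_i}$ lists. Each meets its constraints with probability $O(\lambda^{\sum b_i}N^{-(j-1)})$.

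There are $r^{O(1)}$ choices of $j$ and the $a_i,b_i$. So the probability of such a cycle is at most
$$r^{O(1)}\lambda^g/N\le r^{O(1)}q^{(2-4\eta)r-(2-2\eta)r}=o(1).$$
The same bound holds for $f$.

The expected number of connections with a bad wire is therefore at most $\mu/20$. By Markov's inequality and Step 1, with probability at least $1/2$ some connection survives. It gives an $x$–$y$ path in $B$ of length at most
$$2\rho+2L+m=2r-4L,$$
using exactly one wire on the side of $X$.

*Step 3: all pairs and both parities.* Take $D=\lceil2r\log_2q\rceil+1$ independent samples of $B$. Since $q^{2r}2^{-D}<1$, we can fix the samples so that every pair $(x,y)$ has such a path in at least one. Make a second version of each sample by lengthening every wire on the side of $X$ by one. This changes the parity of these paths and shortens no path or cycle.

Below every leaf $z$ of $T$, attach a new complete $q$-ary tree of depth $2L-1$. Each of its $q$ top branches has at least $2D$ leaves. For each top branch, take fresh copies of all $2D$ versions and give them distinct leaf addresses in that branch. Attach a copy by identifying its node $z$ with the leaf at its address below $z$, for every $z\in X\cup Y$.

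All degrees are at most $d$. The enlarged tree together with any one copy has girth at least $g$, since it arises from some $T\cup B$ by subdividing edges and adding pendant trees. Lemma 3 then gives girth at least $g$ for the union.

For each pair and each parity, the $q$ top branches supply $q$ edge-disjoint paths of length at most
$$2(2L-1)+(2r-4L)+1\le2r.$$
The number of nodes is $O(r^2q^{r+\rho}+q^{r+2L})=O(q^{2r})$. Keep the component containing $T$. ∎

### D.3 The two graphs

Choose $J$ so that $\gamma/(4-12\eta)<\gamma/4+\epsilon$. Put
$$r=\Big\lceil\frac{\gamma\log_q n}{4-12\eta}\Big\rceil.$$
The gadget has $o(n)$ nodes. Attach a path at a node of degree below $d$ to bring the number of nodes to $n/2$. Since $\gamma<1$, Lemma 4 completes this to a connected $d$-regular graph $G$ of girth at least $\gamma\log_q n$.

Define $G^0$ by taking two copies $(a,0),(a,1)$ of every node $a$, and replacing each edge $ab$ by $(a,0)(b,1)$ and $(a,1)(b,0)$. Define $G^1$ in the same way, except that $uv$ is replaced by $(u,0)(v,0)$ and $(u,1)(v,1)$. Both graphs are $d$-regular. Their cycles project to closed non-backtracking walks in $G$, so both have the required girth.

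The graph $G-uv$ is connected. It is not bipartite, since it has $x$–$y$ paths of both parities. Its bipartite double cover $G^-$ is therefore connected, and $G^-$ is a spanning subgraph of both $G^0$ and $G^1$. The unique bipartition of $G^-$ is given by the second coordinate. Thus $G^0$ is bipartite and $G^1$ is not.

In both graphs, $T$ lifts to two disjoint trees. Using the paths of the appropriate parity, each copy of $x$ is joined to each copy of $y$ by $q$ edge-disjoint paths of length at most $2r$. Hence both edges over $uv$ are $q$-shielded.

The union of their interiors is the same set of $O(q^r)$ nodes in both graphs. It meets $V$ with probability $O(kq^r/n)=o(1)$. When it does not, Lemma 2 shows that both graphs give the same data as $G^-$, for every $s\le q$. ∎

## Appendix E: Proof of Theorem 4

**The family.** Let $H$ be the given graph, and put $\tau=\lceil n^\epsilon\rceil$. Write $n/n_0=t_1+\dots+t_b$ with integers $\tau\le t_i<2\tau$.

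Block $i$ has nodes $(a,j)$, where $a$ is a node of $H$ and $1\le j\le t_i$. Each edge of $H$ is replaced by a perfect matching between the copies of its ends. Use identity matchings on a fixed spanning tree and the cyclic shift on one further fixed edge. Use arbitrary matchings on the remaining $(d/2-1)n_0$ edges.

Each block is connected and $d$-regular, with girth at least $g$. Fix a node $o$ of $H$, call $(o,1)$ the *hub* of its block, and join consecutive hubs by edges. This defines a family $\mathcal F\subseteq\mathcal G(n,d,g)$ on a common node set, with maximum degree at most $d+2$ and
$$|\mathcal F|=\prod_i(t_i!)^{(d/2-1)n_0}\ge(\tau/e)^{n/2}\ge n^{\epsilon n/2}e^{-n/2}.\tag{4}$$

**Few members are close to one output.** An isomorphism from a fixed graph onto a member of $\mathcal F$ is determined by the first hub, the set of edges joining hubs, and the first coordinate of every node. Indeed, the identity matchings divide a block into copies of the spanning tree, and the cyclic shift numbers these copies starting from the hub.

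There are $e^{O(n)}$ choices for the first hub and the hub edges. There are at most $d^n$ choices for the first coordinates, as one sees by moving outward from the hubs. Thus each isomorphism class contains $e^{O(n)}$ members of $\mathcal F$.

If an output is within distance $\epsilon n/5$ of some member, it has at most $2n$ non-isolated nodes. Up to isomorphism, every member that close is obtained by changing at most $\epsilon n/5$ pairs among $3n$ nodes. The number of such members is therefore at most
$$n^{2\epsilon n/5}e^{O(n)}.\tag{5}$$

**The data take few values.** Let $k_i$ be the number of participants in block $i$. A simple path between nodes of one block stays in that block. A simple path between different blocks consists of a path to the first hub, a fixed sequence of hub edges, and a path from the last hub.

Given $V$, the data are thus determined by the $s$ shortest path lengths among the participants and hub of each block. They take at most $(n+1)^{s\sum_i(k_i+1)^2}$ values. Each $k_i$ is hypergeometric with mean $kt_in_0/n$, so
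$$\mathbb E\sum_i(k_i+1)^2\le\frac{2\tau n_0k^2}{n}+3k+b=O(n^{1-\epsilon}).$$
By Markov's inequality, the sum is at most $n/\log n$ with probability $1-o(1)$. For such $V$, the data take only $e^{O(n)}$ values as the graph ranges over $\mathcal F$.

Choose $G$ uniformly from $\mathcal F$, and condition on such a set $V$ and on the estimator's randomness. By (4) and (5), the probability of edit distance at most $\epsilon n/5$ is at most $n^{-\epsilon n/10}e^{O(n)}=o(1)$. Averaging gives a fixed graph with the asserted property. ∎
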